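\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[numbers]{natbib}
\DeclareMathOperator{\IoU}{IoU}
\DeclareMathOperator{\mIoU}{mIoU}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\DY}{\mathcal{D}_{\mathcal{Y}}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}

\title{Two Images Suffice: Self-calibrating Margins and\\ the Limits of Mini-batch Losses for Mean IoU}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

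\begin{abstract}
Segmentation models are evaluated by the mean Intersection-over-Union (mIoU) of a whole dataset, but they are trained with losses that see a few images at a time. We determine when such a loss can optimize the mIoU. We give a continuous margin loss on two images that is exactly consistent for any number of classes and any dependence between pixels. It has a linear excess-risk bound and needs neither label frequencies nor hyper-parameters. A variant with one learned scalar per class is exact on every model class. One image is not enough. Every pixel-wise loss pre-computed from the label distribution can lose $0.2199$ in mIoU, and with learned parameters the best guarantee over all model classes tends to $(5\sqrt5-11)/2\approx0.0902$ as the number of classes grows. If neither margins nor parameters can adapt, losing at most $\epsilon$ with two or more rare classes of frequency $p$ takes batches of $(1+o(1))\ln(1/\epsilon)/(2\sqrt p)$ images, and this many suffice.
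\end{abstract}

\section{Introduction}

In semantic segmentation, the IoU score of a class divides the total intersection of predicted and true regions by their total union, both summed over a dataset. The mIoU averages this ratio over the classes, so a small lesion counts as much as a large organ. Deep segmentation models, on the other hand, are trained by stochastic gradient descent. Its target is the expected value of a loss on a mini-batch, and in medical imaging a mini-batch often holds only two or four images.

These objectives differ, because the expectation of a ratio is not the ratio of the expectations. Li, Yu and Zhang \cite{li2020} call the direct optimization of the multi-class mIoU an open problem. They derive a margin-based lower bound on the mIoU, and then note that mini-batch training prevents them from maximizing it. They train instead with a pixel-wise loss whose margin-offsets are pre-computed from the label distribution, and they accept that the resulting mIoU may be sub-optimal. Two questions remain. How much must be lost in this step? Is there a mini-batch loss that loses nothing?

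In this paper, we answer both questions. We allow a loss to be an arbitrary function of the scores and masks in a batch, and we measure its \emph{regret}, the mIoU that is given up by minimizing its expectation. There are three results: (1) two images suffice for zero regret, through an explicit loss under which the margin of each class calibrates itself to the reciprocal of its union; (2) one image does not suffice, and we find the sharp constants for binary pixel-wise losses and for many-class losses with learned parameters; (3) if a fixed loss must work on every model class, no batch size gives zero regret, and we find the sharp exponential rate at which the regret decays. Table~\ref{tab} collects the bounds.

\begin{table}[h]
\centering\small
\caption{Smallest worst-case regret with $c$ foreground classes of small frequency $p$. The middle column assumes $c\ge2$. Every loss may be designed with full knowledge of the label distribution.}
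\label{tab}
\medskip
\begin{tabular}{|l||c|c|}
\hline
Loss & Every model class & Unrestricted models\\
\hline
Pixel-wise, pre-computed & $\ge\frac12-o(1)$ as $p\to0$ & $\ge0.2199\ldots$, sharp for $c=1$\\
One image, pre-computed & $\ge\frac12-o(1)$ as $p\to0$ & $\ge5/57$\\
One image, learned & $(5\sqrt5-11)/2-O(c^{-2})$ & not studied here\\
$B\ge2$ images, pre-computed & $e^{-(2+o(1))B\sqrt p}$ as $B\sqrt p\to\infty$, $p\to0$ & $0$\\
$B\ge2$ images, learned & $0$ & $0$\\
\hline
\end{tabular}
\end{table}

\section{Related work}

Margins that depend on label frequencies are a standard tool for the balanced error \cite{cao2019,cortes2025}, which is linear in the confusion matrix once the frequencies are known. They were applied to the mIoU in \cite{li2020,yu2022}. The Lov\'asz-softmax loss \cite{berman2018} extends the IoU of a batch to real scores, and its authors discuss the mismatch between batch and dataset. The Lov\'asz hinge is inconsistent even for its own target \cite{finocchiaro2022}. RankSEG \cite{dai2023} is consistent for scores averaged per image, which is a different metric. In binary classification, expected batch metrics approach population metrics as the batch grows \cite{dembczynski2017}.

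For functions of the confusion matrix, optimal classifiers are cost-sensitive rules whose costs depend on the distribution \cite{koyejo2014,narasimhan2015}. Known consistent methods estimate posteriors and search for these costs, or solve a sequence of cost-sensitive problems when the metric is concave or a single ratio \cite{narasimhan2015,narasimhan2022,kotlowski2024}. Sums of ratios can also be treated by games with Lagrange multipliers \cite{narasimhan2019} or by running averages \cite{wang2017}. These procedures do not minimize one expected loss, and our lower bounds do not apply to them. The closest work is that of Bao and Sugiyama \cite{bao2020}, who split the sample to estimate the gradient \emph{direction} of a single ratio without bias. That device drops a positive factor, which in the mIoU differs from class to class. To our knowledge, no loss of bounded batch size was known to be consistent for the dataset-level mIoU, and no lower bound on the regret covered all losses.

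We borrow several ideas. Replacing a ratio by a maximum of quadratics is standard in fractional programming \cite{shen2018}. Estimating a product of means from two independent samples is the double sampling of Baird \cite{baird1995}, and the extra power of losses with several observations was identified in property elicitation \cite{casalaina2017}. Chebyshev polynomials are used to reduce bias in functional estimation \cite{wu2019}. Lemma~\ref{lem:cross} adapts Bernstein's argument for separately analytic functions \cite{bernstein1912}.

\section{Our method}

\subsection{Problem setup and notations}

A labelled image is a pair $z=(\mathbf x,\mathbf y)$ with $\mathbf x\in\mathbb R^m$ and $\mathbf y\in\{0,1,\dots,c\}^m$, where $0$ is the background. Images are drawn independently from a distribution $\cD$, and the pixels of one image may depend on each other arbitrarily. We write $\DY$ for the distribution of the mask and $p_k>0$ for the expected fraction of pixels with label $k$.

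A model $\theta$ is a bounded measurable map from images to scores $(s_{ik})\in\mathbb R^{m\times(c+1)}$, and $\Theta_\all$ is the set of all models. The prediction is $\hat y_i=\argmax_k s_{ik}$, with a fixed rule for ties. As in \cite{li2020}, the \textbf{margin} and the $\rho$-margin loss are
\[
\lambda_{ik}=s_{ik}-\max_{j\ne k}s_{ij},\qquad \phi_\rho(\lambda)=\min\big(1,\max(0,1-\lambda/\rho)\big).
\]
The intersection and the union of class $k$ on one image are
\[
\hat I_k(z)=\frac1m\sum_{i}\ind(y_i=k\wedge\hat y_i=k),\qquad
\hat U_k(z)=\frac1m\sum_{i}\ind(y_i=k\vee\hat y_i=k).
\]
Let $I_k$ and $U_k$ be their expectations, so that $p_k\le U_k\le1$. Then
\[
\IoU_k(\theta)=\frac{I_k}{U_k},\qquad \mIoU(\theta)=\frac1c\sum_{k=1}^c\IoU_k(\theta).
\]

A \textbf{$B$-image loss} is a family $\ell=(\ell_w)_{w\in W}$ of real functions of $B$ score maps and their $B$ masks. Each $\ell_w$ is measurable and bounded on bounded sets. Let $\cR(\theta,w)$ be its expectation on $B$ independent images. The parameter $w$ is trained with the model, so the risk of $\theta$ is $\cR(\theta)=\inf_w\cR(\theta,w)$. We call the loss \textbf{pre-computed} if $W$ has one element, and \textbf{learned} if $W$ may be any set. It is \textbf{pixel-wise} if $B=1$ and $\ell_w$ averages one function of a pixel's scores and label over the pixels.

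The \textbf{regret} of $\ell$ on a distribution $\cD$ and a model class $\Theta$ is the supremum of
\[
\limsup_{t\to\infty}\Big(\sup_{\theta\in\Theta}\mIoU(\theta)-\mIoU(\theta_t)\Big)
\]
over all sequences in $\Theta$ with $\cR(\theta_t)\to\inf_\Theta\cR$. We fix $\DY$ first and let the loss depend on it. Then $\Reg(\ell)$ is the supremum of the regret over all $\cD$ with this mask distribution and all $\Theta$, and $\Reg_\all(\ell)$ is the same supremum with $\Theta=\Theta_\all$. If $\cR+\mIoU$ always takes values in one interval of length $\epsilon$, then $\Reg(\ell)\le\epsilon$.

\subsection{Theoretical motivation}

The reciprocal is a maximum of affine functions: $1/U=\max_w(2w-w^2U)$. Hence $I/U$ is a maximum of polynomials of degree two in $(I,U)$, and each of them has an unbiased estimate from two images $z$ and $z'$. This gives the learned loss
\begin{equation}\label{eq:pair}
\ell^{\rm pair}_w(z,z')=\frac1c\sum_{k=1}^c\hat I_k(z)\big(w_k^2\,\hat U_k(z')-2w_k\big),\qquad w\in\mathbb R^c .
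\end{equation}
The inequality $2w-w^2U\le1/U$ remains valid if $w$ varies from pixel to pixel of the first image. We can therefore let the margin of each pixel play the role of $w$. Write $\lambda^+=\max(\lambda,0)$ and define the pre-computed loss
\begin{equation}\label{eq:self}
\ell^{\rm self}(z,z')=\frac1{cm}\sum_{k=1}^c\ \sum_{i:\,y_i=k}\Big(\hat V_k(z')\,(\lambda_{ik}^+)^2-2\lambda_{ik}^+\Big),
\end{equation}
where the labels and margins are those of $z$, and $\hat V_k$ is the smoothed union
\[
\hat V_k(z)=\frac1m\sum_i\Big(\ind(y_i=k)+\ind(y_i\ne k)\,\phi_1(-\lambda_{ik})\Big),\qquad V_k=\E\,\hat V_k(z).
\]
This loss is continuous and piecewise polynomial in the scores. Neither loss uses $\DY$.

\begin{theorem}\label{thm:two}
The following hold for every $c$, $m$, $\cD$ and $\theta$.
\begin{enumerate}
\item[(a)] The risk of $\ell^{\rm pair}$ is
\begin{equation}\label{eq:identity}
\cR(\theta,w)=-\mIoU(\theta)+\frac1c\sum_{k=1}^c\IoU_k(\theta)\,(1-w_kU_k)^2 .
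\end{equation}
In particular, $\cR(\theta)=-\mIoU(\theta)$ and $\Reg(\ell^{\rm pair})=0$.
\item[(b)] The risk of $\ell^{\rm self}$ satisfies $\mIoU(\theta)\ge-\cR(\theta)$ and
\begin{equation}\label{eq:excess}
\sup_{\Theta_\all}\mIoU-\mIoU(\theta)\ \le\ \cR(\theta)-\inf_{\Theta_\all}\cR .
\end{equation}
In particular, $\Reg_\all(\ell^{\rm self})=0$.
\end{enumerate}
\end{theorem}

\pf (a) By independence, the term of class $k$ has expectation
\[
I_k(w_k^2U_k-2w_k)=\frac{I_k}{U_k}\big((1-w_kU_k)^2-1\big).
\]
Averaging gives (\ref{eq:identity}), and the minimum is attained at $w_k=1/U_k$.

(b) Draw an image and a uniformly random pixel $i$, and let $E_k$ be the event that $y_i=k$ and $\lambda_{ik}>0$. Integrating over $z'$ and completing the square gives
\begin{equation}\label{eq:selfrisk}
\cR(\theta)=-\frac1c\sum_{k=1}^c\frac{P(E_k)}{V_k}+\frac1c\sum_{k=1}^c\frac{\E\big[\ind(E_k)(1-V_k\lambda_{ik})^2\big]}{V_k}.
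\end{equation}
A positive margin $\lambda_{ik}$ forces $\hat y_i=k$, so $P(E_k)\le I_k$. If $\hat y_i=k$, then $\lambda_{ik}\ge0$ and $\phi_1(-\lambda_{ik})=1$, so $V_k\ge U_k$. Hence $\cR(\theta)\ge-\mIoU(\theta)$.

Next define a model $\theta^\sharp$ by the scores $s^\sharp_{ik}=\ind(\hat y_i=k)/U_k$, with the convention $U_0=1$. It has the same predictions as $\theta$. Its margin is $1/U_k\ge1$ for the predicted class $k$, and at most $-1$ for every other class. For $\theta^\sharp$ we therefore have $V_k=U_k$ and $P(E_k)=I_k$, and the second sum in (\ref{eq:selfrisk}) vanishes. So $\cR(\theta^\sharp)=-\mIoU(\theta)$. It follows that $\inf\cR=-\sup\mIoU$, which gives (\ref{eq:excess}). \done

The same proof gives (\ref{eq:excess}) on any model class that is closed under $\theta\mapsto\theta^\sharp$. It also identifies the margins selected by the loss.

\begin{corollary}\label{cor:margin}
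Let $\theta$ minimize the risk of $\ell^{\rm self}$ over $\Theta_\all$. Almost surely, every correctly labelled pixel of a foreground class $k$ has margin $1/U_k$.
\end{corollary}

\pf A minimizer has $\cR(\theta)=-\mIoU(\theta)$. If $I_k>0$, then (\ref{eq:selfrisk}) forces $P(E_k)=I_k$, $V_k=U_k$, and $V_k\lambda_{ik}=1$ on $E_k$. If $I_k=0$, there is nothing to prove. \done

The offsets $\rho_{0k}$ of \cite{li2020} are proportional to $\sqrt{1-p_k}/p_k$, which is about $1/p_k$ for a rare class. The margins in Corollary~\ref{cor:margin} have a similar form, with the false positives added to $p_k$. That additional term cannot be read from the labels.

The two-image principle extends to every continuous function $\Psi$ of the expected confusion matrix $S=\E\,\hat S(z)$. For $w=(S_0,\Lambda)$ with $\Lambda>0$, take
\[
\ell_w(z,z')=\Lambda\big\langle\hat S(z)-S_0,\hat S(z')-S_0\big\rangle-\min_{S'}\big(\Psi(S')+\Lambda\|S'-S_0\|^2\big),
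\]
where $S'$ ranges over the confusion matrices with label frequencies $(p_k)$. The minimum is the Moreau envelope of $\Psi$. Choosing $S'=S$ shows that the risk is at least $-\Psi(S)$, and the risk tends to this value when $S_0=S$ and $\Lambda\to\infty$. For the mIoU, Theorem~\ref{thm:two} needs no such diverging penalty.

\subsection{A practical implementation}

On a batch $z_1,\dots,z_B$ with $B\ge2$, we average (\ref{eq:pair}) over all ordered pairs of distinct images:
\begin{equation}\label{eq:batch}
L(\theta,w)=\frac1{cB}\sum_{k=1}^c\sum_{a=1}^B\hat I_k(z_a)\Big(\frac{w_k^2}{B-1}\sum_{b\ne a}\hat U_k(z_b)-2w_k\Big).
\end{equation}
Each image is thus weighted by the union of the \emph{other} images. The same averaging applies to (\ref{eq:self}).

The proof of (\ref{eq:identity}) does not use that the counts are discrete. They may be replaced by any non-negative soft counts with a positive expected union. With the $\rho$-margin counts of \cite{li2020}, minimizing $\E L$ over $(\theta,w)$ maximizes exactly the population version of their lower bound $\overline{\mIoU}$. If the expected soft counts are differentiable and every $I_k$ is positive, stationarity in $w$ forces $w_kU_k=1$. The second term of (\ref{eq:identity}) then has zero gradient, so the stationary points of $\E L$ correspond exactly to those of the dataset-level soft mIoU. Replacing $\hat U_k$ by $(\hat U_k+\hat I_k)/2$ gives the same conclusions for the mean Dice score. These objectives are not convex, and we do not claim that gradient descent finds a global minimum.

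\subsection{Complexity analysis}

The inner sums in (\ref{eq:batch}) are obtained by subtracting one term from a total. Both losses therefore take $O(nc)$ time on a batch of $n$ pixels, as cross-entropy does.

To bound the noise, fix a class and let $\xi_a=\hat I_k(z_a)-I_k$ and $\zeta_a=\hat U_k(z_a)-U_k$. At $w_k=1/U_k$, the term of this class in $-cL$ equals
\[
\IoU_k+\frac{1}{BU_k}\sum_a(\xi_a-\IoU_k\zeta_a)-\frac1{B(B-1)U_k^2}\sum_{a\ne b}\xi_a\zeta_b .
\]
The two sums are uncorrelated, and $|\xi_a-\IoU_k\zeta_a|\le\hat U_k(z_a)$. The variance is thus at most $\kappa/B+2\kappa^2/(B(B-1))$, where $\kappa=\E[\hat U_k^2]/U_k^2$. It is controlled by the relative variation of the union between images, however small the class is.

\section{Lower bounds and analysis}

We now show that neither the second image nor the freedom to adapt can be removed. Throughout this section the background has frequency $p_0\ge4/5$, and the foreground classes are ordered so that $p_1\le\dots\le p_c$.

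\subsection{Test models}\label{sec:test}

The following family is available for \emph{every} mask distribution $\DY$. Let $x_i=y_i+\xi$, where $\xi$ is uniform on $[0,1)$ and independent of $\mathbf y$. From $\mathbf x$, a model can read the mask and any number of independent random choices. Call $(r,u)\in[0,1]^c\times[1,\infty)^c$ \textbf{feasible} if $\sum_k(u_k-1)p_k\le p_0$. For feasible $(r,u)$, the model $\theta_{r,u}$ outputs one-hot scores according to the following independent choices on each image:
\begin{itemize}
\item For each $k\ge1$, it labels all pixels of class $k$ correctly with probability $r_k$, and otherwise labels them as background.
\item It gives all background pixels one common label. This label is $k\ge1$ with probability $(u_k-1)p_k/p_0$, and $0$ with the remaining probability.
\end{itemize}
Then $I_k=r_kp_k$ and $U_k=u_kp_k$, so $\IoU_k=r_k/u_k$. The joint law of the scores and the mask has finite support and is affine in each coordinate of $(r,u)$. For a pre-computed $B$-image loss, the function
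\begin{equation}\label{eq:G}
G(r,u)=-\cR(\theta_{r,u})
\end{equation}
is therefore a polynomial of degree at most $B$ in each variable.

\subsection{Results}

\subsubsection{One image with pre-computed margins}

Let $o_*=0.2819\ldots$ be the unique root in $(0,1)$ of $o/(1+o)=(1-\sqrt o)^2$, and let $\epsilon_*=0.2199\ldots$ be the common value of the two sides.

\begin{theorem}\label{thm:pixel}
Given the frequencies $(p_k)$, there is a mask distribution with these frequencies for which every pre-computed one-image loss has $\Reg_\all(\ell)\ge5/57$, and every pre-computed pixel-wise loss has $\Reg_\all(\ell)\ge\epsilon_*$. For $c=1$, a pre-computed pixel-wise loss achieves $\Reg_\all(\ell)\le\epsilon_*$ for every mask distribution.
\end{theorem}

\pf Let the mask be constant, with value $k$ with probability $p_k$. Fix $o\ge1/4$. We use $2c+1$ distinct inputs. One is certainly background. For each $k\ge1$, one is certainly of class $k$, and one is ambiguous, with odds $o:1$ of class $k$ against the background.

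Over $\Theta_\all$, the risk is minimized separately at each input. Choose a minimizing sequence of score maps at each input, and pass to a subsequence along which the predicted masks are constant. Let $f_k$ be the fraction of pixels labelled $k$ at the $k$-th ambiguous input. These sequences do not depend on the probabilities of the inputs, which we now choose in one of two ways for each class.

In the first way, all of class $k$ lies on its ambiguous input. Labelling this input $k$ gives $\IoU_k=o/(1+o)$, so the minimizing sequence loses at least
\[
g_1(f_k)=\frac{o}{1+o}-\frac{f_k}{1+f_k/o}.
\]
In the second way, a fraction $r$ of class $k$ lies on its certain input. Labelling only that input $k$ gives $\IoU_k=r$, so the sequence loses at least
\[
g_2(f_k)=r-\frac{r+(1-r)f_k}{1+(1-r)f_k/o}.
\]
The ambiguous inputs use background mass at most $(1-p_0)/o\le p_0$, and the rest goes to the background input. One model attains the stated comparison values for all classes simultaneously. Hence the regret is at least the average of $\max(g_1(f_k),g_2(f_k))$.

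For a general loss, take $o=1/4$ and $r=2/3$. Then $g_1$ is decreasing and $g_2$ is increasing, with $g_1(1/5)=4/45>5/57=g_2(1/5)$. For a pixel-wise loss, the minimizing sequence can use the same scores at all pixels, so $f_k\in\{0,1\}$. Taking $o=o_*$ and $r=1+o-\sqrt o$ gives $g_1(0)=g_2(1)=\epsilon_*$.

For the upper bound, let $c=1$ and charge $1$ for a false negative and $o=o_*$ for a false positive. For any model, write $r=I_1/p_1$, $b=U_1/p_1-1$ and $J=r/(1+b)$. Minimizing the risk means maximizing
\[
g=r-ob=J+(J-o)b .
\]
Let primes refer to a model whose $g$ is within $\delta$ of the supremum. The all-background model has $g=0$, so $g'\ge\max(g,0)-\delta$. If $J\ge o$, then $g\ge J$, and
\[
J-J'-\delta\le(J'-o)b'\le\frac{b'}{1+b'}-ob'\le(1-\sqrt o)^2 .
\]
If $J<o$, we may assume $J'<o$. Then $J'\ge g'$, and it suffices to bound $J-\max(g,0)$. When $r\le ob$, this is at most $r/(1+r/o)\le o/(1+o)$. When $r>ob$, we have $b<1/o$, and it equals $b\big(o-r/(1+b)\big)\le ob/(1+b)\le o/(1+o)$. \done

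The theorem covers cross-entropy, its re-weighted versions, and the $\rho$-calibrated log-loss of \cite{li2020} with any offsets computed from the labels. It does not cover a further search over hyper-parameters by validation mIoU.

\subsubsection{One image with learned parameters}

We next allow the offsets, or any other parameters, to be trained with the model. Define
\[
\Delta(t)=\frac{t(1-\sqrt t)}{1+\sqrt t},\qquad 0\le t\le1 .
\]
Differentiation shows that $\Delta$ increases up to $t=(3-\sqrt5)/2$ and then decreases. Its maximum is $\Delta_*=(5\sqrt5-11)/2=0.0901\ldots$.

\begin{theorem}\label{thm:learned}
For every $\DY$, a learned pixel-wise loss achieves $\Reg(\ell)\le\Delta_*$. For every $\DY$ and $c\ge2$, every learned one-image loss has
\[
\Reg(\ell)\ \ge\max_{j\in\mathbb Z,\ c/3\le j\le c/2}\Delta(j/c).
\]
The right-hand side is at least $\Delta(1/2)=0.0857\ldots$, and it equals $\Delta_*-O(c^{-2})$.
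\end{theorem}

\pf For the upper bound, charge a pixel that is predicted as $k\ge1$ the amount $\big(w_k^2-2w_k\ind(y_i=k)\big)/(cp_k)$, and charge nothing for predicting the background. With $r=I_k/p_k$ and $b=U_k/p_k-1$, class $k$ contributes $\big(w_k^2(r+b)-2w_kr\big)/c$ to the risk. The minimum over $w_k$ is $-r^2/(c(r+b))$, read as $0$ when $r=b=0$. Since $(1+b)(r+b)\ge b(1+\sqrt r)^2$, we have
\[
0\le\frac r{1+b}-\frac{r^2}{r+b}=\frac{r(1-r)b}{(1+b)(r+b)}\le\Delta(r).
\]
So $\cR+\mIoU$ takes values in $[0,\Delta_*]$.

For the lower bound, let $t=j/c$. For $a=1,\dots,c$, let $\theta_a$ be the test model in which the classes $a+1,\dots,a+j$ (modulo $c$) have $(r_k,u_k)=(1,1+t^{-1/2})$ and the others have $(0,1)$. It is feasible because $t^{-1/2}\le4$. Let $\bar\theta$ apply a uniformly random one of these models to each image. Every class then has $I_k=tp_k$ and $U_k=(1+\sqrt t)p_k$, so
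\[
\mIoU(\bar\theta)-\mIoU(\theta_a)=\frac{t}{1+\sqrt t}-\frac{t}{1+t^{-1/2}}=\Delta(t).
\]
A one-image loss satisfies $\cR(\bar\theta,w)=\frac1c\sum_a\cR(\theta_a,w)$ for every $w$. Hence $\cR(\bar\theta)\ge\min_a\cR(\theta_a)$, and some $\theta_a$ minimizes the risk over $\{\bar\theta,\theta_1,\dots,\theta_c\}$. The last two claims hold because $\Delta(1/3)>\Delta(1/2)$ and the maximizer of $\Delta$ lies in $(1/3,1/2)$. \done

The quantity $r^2/(r+b)$ is precision times recall. With many classes, it is thus the best substitute for the IoU that a one-image loss can offer.

\subsubsection{Any batch size with a pre-computed loss}

The loss $\ell^{\rm self}$ relies on the model being able to set its margins. On a general model class this freedom is absent, for example when we compare finitely many trained models by their average validation loss.

\begin{theorem}\label{thm:batch}
Let $c\ge2$, $B\ge1$ and $0<\gamma<1/2$. There are $a_{c,\gamma}>0$ and $K_\gamma>0$, depending only on their subscripts, such that the following hold for every $\DY$.
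\begin{enumerate}
\item[(a)] Some pre-computed $B$-image loss has $\Reg(\ell)\le1/\cosh(2B\artanh\sqrt{p_1})\le2e^{-2B\sqrt{p_1}}$.
\item[(b)] If $B\sqrt{p_c}\le a_{c,\gamma}$, every pre-computed $B$-image loss has $\Reg(\ell)\ge\frac12-\gamma$.
\item[(c)] If $p_2\le1/25$, every pre-computed $B$-image loss has
\[
\Reg(\ell)\ge\frac{K_\gamma}{c\,(1+B\sqrt{p_2})}\exp\Big(-2(1+\gamma)B\artanh\sqrt{\frac{p_1}{p_0+p_1}}\Big).
\]
\end{enumerate}
\end{theorem}

A small regret does not make the polynomial $G$ of (\ref{eq:G}) close to the mIoU. It only makes $G$ close to some increasing function of the mIoU, and that function may be extremely steep. The main work is to control this function. We use the following classical facts \cite{achieser1956,trefethen2013,ransford1995}, where $\osc$ denotes the maximum minus the minimum.
\begin{enumerate}
\item[(F1)] (Markov, Bernstein.) If $\deg q\le B$ and $|q|\le1$ on $[-1,1]$, then $|q'|\le B^2$ there. Also $|q(t)|\le|t+\sqrt{t^2-1}|^B$ for complex $t$, with the branch of modulus at least $1$.
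\item[(F2)] If $f$ is analytic and $|f|\le H$ inside the ellipse with foci $\pm1$ and semi-axis sum $\varrho$, then its $n$-th Chebyshev coefficient has modulus at most $2H\varrho^{-n}$.
\item[(F3)] (Two-constants theorem.) There is an absolute $\alpha\in(0,1)$ with the following property. If a polynomial $f$ satisfies $|f|\le H$ on the disc $|\zeta|\le11$ and $|f|\le\delta\le H$ on $[3,4]$, then $|f|\le H(\delta/H)^\alpha$ on $[1,10]$.
\item[(F4)] (Chebyshev.) The best uniform approximation of $1/u$ on $[1,D]$ by polynomials of degree at most $B$ has error $\frac12(1-1/D)\exp(-2B\artanh D^{-1/2})$.
\end{enumerate}

\begin{lemma}\label{lem:cross}
Fix $d\ge1$, $M\ge1$ and a compact interval $Q$ of positive length. There is $C=C(d,M,Q)$ with the following property. Let $D\ge2$, $A=B/\sqrt D$, and
\[
X=\bigcup_{k=1}^d\{u:\ u_k\in[1,D],\ u_j\in Q\text{ for all }j\ne k\}.
\]
If a real polynomial $G$ has degree at most $B$ in each of its $d$ variables, then
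\[
|G(u)-G(u')|\le CA^2e^{CA}\osc_XG
\]
for all $u,u'\in\mathbb C^d$ whose coordinates have modulus at most $M$.
\end{lemma}

\pf By (F1), there is $\sigma>1$ such that the $n$-th Chebyshev polynomial of $Q$ has modulus at most $\sigma^n$ on $|\zeta|\le M$. Put $\varrho=(2\sigma)^d$. Choose $M'\ge1$ so that the disc $|\zeta|\le M'$ contains the ellipse of (F2), rescaled to $Q$.

Fix all variables except the $k$-th at points of $Q$, and let $q$ be the resulting polynomial. By (F1), $|q'|\le B^2\osc_XG/(D-1)$ on $[1,D]$. The map $t=(D+1-2\zeta)/(D-1)$ sends $[1,D]$ onto $[-1,1]$. For $|\zeta|\le M'$ it gives $|t-1|\le C/D$, and hence $|t+\sqrt{t^2-1}|\le1+C/\sqrt D$. Applying (F1) to $q'$ and integrating, we obtain
\[
|q(\zeta)-q(1)|\le H:=CA^2e^{CA}\osc_XG\qquad(|\zeta|\le M').
\]

Expand $G$ in products of Chebyshev polynomials of $Q$, with coefficients $g_n$ for $n\in\mathbb Z_{\ge0}^d$. Given $n\ne0$, choose $k$ with $n_k$ largest, and apply (F2) to $q-q(1)$. Taking a coefficient in any other variable is a functional of norm at most $2$ on the continuous functions on $Q$. Therefore
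\[
|g_n|\le2^dH\varrho^{-n_k}\le2^dH(2\sigma)^{-(n_1+\dots+n_d)} .
\]
Summing over $n\ne0$ gives $|G(u)-g_0|\le4^dH$ whenever all $|u_j|\le M$. \done

\noindent{\bf Proof of Theorem~\ref{thm:batch}(a).} Let $T_B$ be the Chebyshev polynomial of degree $B$, and put
\[
\beta=T_B\Big(\frac{1+p_1}{1-p_1}\Big)=\cosh(2B\artanh\sqrt{p_1}),\qquad q(U)=\frac1\beta\,T_B\Big(\frac{1+p_1-2U}{1-p_1}\Big).
\]
Then $q(0)=1$, and $|q|\le1/\beta$ on $[p_1,1]$. Hence
\[
\Big(I_k-\frac{U_k}2\Big)\frac{1-q(U_k)}{U_k}=\Big(\IoU_k-\frac12\Big)\big(1-q(U_k)\big)
\]
is a polynomial of total degree at most $B$ in $(I_k,U_k)$, and it is within $1/(2\beta)$ of $\IoU_k-\frac12$. Each monomial has an unbiased estimate that takes its factors from distinct images. Let the loss be minus the average of these estimated polynomials over the classes. Then $\cR+\mIoU$ takes values in an interval of length $1/\beta$. \done

\noindent{\bf Proof of Theorem~\ref{thm:batch}(b).} Set every $r_k=1$ in (\ref{eq:G}). Apply Lemma~\ref{lem:cross} with $d=c$, $M=2/\gamma$, $D=1/(2p_c)$ and $Q=[u_*,u_*+\gamma/2]$, where $u_*=2(c-1)/c$. Choose $a_{c,\gamma}$ so small that $D\ge2$, that $X$ and the box $[1,M]^c$ are feasible, and that $CA^2e^{CA}<1$. This is possible because $p_c\le a_{c,\gamma}^2$ and $A\le\sqrt2\,a_{c,\gamma}$.

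If $G$ is constant, the points $(1,\dots,1)$ and $(M,\dots,M)$ tie, and the regret is at least $1-\gamma/2$. Otherwise $\osc_XG>0$, because $X$ has interior points. By the lemma, $G$ oscillates strictly less on the box than on $X$. So at some $u\in X$ the value of $G$ is above all its values on the box, or below all of them. This $u$ is outside the box, so one coordinate exceeds $M$ and the others lie in $Q$. Its mIoU is therefore within $\gamma/2$ of $(c-1)/(cu_*)=1/2$.

In the first case, the loss prefers $u$ to $(1,\dots,1)$, whose mIoU is $1$. In the second, it prefers $(M,\dots,M)$, whose mIoU is $\gamma/2$, to $u$. Either pair is a model class with regret at least $1/2-\gamma$. \done

\noindent{\bf Proof of Theorem~\ref{thm:batch}(c).} Set $r_k=u_k=1$ for $k\ge3$. For a feasible point $e=(r_1,u_1,r_2,u_2)$, let $v(e)=r_1/u_1+r_2/u_2$. Take any $\epsilon>c\Reg(\ell)$. We bound $\epsilon$ from below, and may assume $\epsilon\le1/20$. By considering classes of two models, $v(e')\ge v(e)+\epsilon$ implies $G(e')>G(e)$. For $t\ge0$, define
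\[
\Phi(t)=\max\{G(e):\ e\text{ feasible},\ v(e)\le t\}.
\]
This function is non-decreasing, and it is right-continuous by compactness. Let $\nu$ be its Stieltjes measure. Whenever $v(e)\ge\epsilon$,
\begin{equation}\label{eq:sandwich}
\Phi(v(e)-\epsilon)<G(e)\le\Phi(v(e)).
\end{equation}
Below, $A=B\sqrt{2p_2}$ and $C$ denotes absolute constants.

\emph{Step 1: $\Phi$ is not too flat in the middle.} Let $g(u_1,u_2)=G(1,u_1,1,u_2)$. Use Lemma~\ref{lem:cross} with $d=2$, $M=11$, $Q=[3,4]$ and $D=1/(2p_2)$. The set $X$ and the square $[1,10]^2$ are feasible, since $p_2\le1/25$ and $p_0\ge4/5$. On $X$ we have $1/4\le v\le4/3$, so (\ref{eq:sandwich}) gives
\[
\osc_Xg\ \le\ \Phi(3/2)-\Phi(1/5)\ <\ g(1,1)-g(10,10).
\]
In particular $g$ is not constant, so $\osc_Xg>0$. We rescale the loss so that $\Phi(3/2)-\Phi(1/5)=1$. The lemma now gives $|g-g(3,3)|\le H:=e^{C(1+A)}$ on the polydisc of radius $11$.

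Let $\delta_0=\nu((3/8,3/4])\le1$. On $[3,4]^2$ we have $1/2\le v\le2/3$, so $|g-g(3,3)|\le\delta_0$ there. Applying (F3) first in $u_1$ and then in $u_2$ gives $|g-g(3,3)|\le H(\delta_0/H)^{\alpha^2}$ on $[1,10]^2$. Since $g(1,1)-g(10,10)>1$, we conclude that
\begin{equation}\label{eq:mass}
\delta_0\ge e^{-C(1+A)} .
\end{equation}

\emph{Step 2: $\Phi$ is regular on some window.} By (\ref{eq:mass}), there is a multiple $N$ of $8$ with $32\le N\le C(1+A)$ and $\log_2(N/\delta_0)\le N/16$. Put $h=1/N$ and $Q_j=(jh,(j+1)h]$. Some $Q_{j_0}\subset(3/8,3/4]$ has $\nu(Q_{j_0})\ge h\delta_0$. Among the intervals contained in $(1/4,7/8]$, choose $Q_j$ to maximize $2^{-|j-j_0|}\nu(Q_j)$, and let $\mu=\nu(Q_j)>0$.

Since $\mu\le1$, we have $|j-j_0|\le\log_2(N/\delta_0)\le N/16$. So $Q_{j-2},\dots,Q_{j+2}$ all lie in $(1/4,7/8]$, and by maximality each has measure at most $4\mu$. Rescale a fixed smooth bump to obtain $\chi:\mathbb R\to[0,1]$ that equals $1$ on $Q_j$ and vanishes outside $Q_{j-1}\cup Q_j\cup Q_{j+1}$. For $|t|\le h$, define
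\[
F(t)=\int\Phi(s+t)\chi(s)\,ds .
\]
Integration by parts gives $F'(t)=\int\chi(s-t)\,d\nu(s)$. Hence, for every integer $l\ge0$,
\begin{equation}\label{eq:F}
F'(0)\ge\mu,\qquad |F^{(l+1)}(t)|\le C_l\,\mu h^{-l}\quad(|t|\le h),
\end{equation}
where $C_l$ depends only on $l$.

\emph{Step 3: the loss yields an approximation of $1/u$.} If $\epsilon>h$, the required bound already holds, so assume $\epsilon\le h$. Let $D_1=1+p_0/p_1$. For $0\le r\le h$, define
\[
P_r(u)=\int G(r,u,s,1)\,\chi(s)\,ds ,
\]
a polynomial of degree at most $B$ in $u$. For $u\in[1,D_1]$ and $s$ in the support of $\chi$, the point $(r,u,s,1)$ is feasible and has $v=s+r/u$. By (\ref{eq:sandwich}), $F(r/u-\epsilon)\le P_r(u)\le F(r/u)$. With (\ref{eq:F}), this gives
\begin{equation}\label{eq:P}
|P_r(u)-F(r/u)|\le C\mu\epsilon\qquad(1\le u\le D_1).
\end{equation}

Let $l=\lceil1/\gamma\rceil$. By Lagrange interpolation, there are numbers $b_0,\dots,b_l$ such that $\sum_ib_iq(i)=q'(0)$ for every polynomial $q$ of degree at most $l$. Put $\tau=(\epsilon/h)^{1/(l+1)}\le1$ and $\delta=\tau h/l$. Taylor's theorem and (\ref{eq:F}) give
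\[
\Big|\sum_{i=0}^lb_iF(i\delta/u)-\frac{\delta F'(0)}u\Big|\le C_l\,\mu h^{-l}\delta^{l+1}\qquad(u\ge1).
\]
We combine this with (\ref{eq:P}) and divide by $\delta F'(0)\ge\delta\mu$. On $[1,D_1]$ we get
\[
\Big|\frac{\sum_ib_iP_{i\delta}(u)}{\delta F'(0)}-\frac1u\Big|\le C_l\Big(\tau^l+\frac{\epsilon}{\tau h}\Big)=2C_l\Big(\frac\epsilon h\Big)^{l/(l+1)} .
\]
By (F4), the right-hand side is at least $\frac14\exp(-2B\artanh D_1^{-1/2})$. Solving for $\epsilon$, and using $1/l\le\gamma$ and $h\ge1/(C(1+A))$, proves the claim. \done

\begin{corollary}
Fix $c\ge2$ and let $p_1=p_2=p$. As $\epsilon\to0$ and $p_0\to1$, the smallest batch size that admits a pre-computed loss with $\Reg(\ell)\le\epsilon$ is
\[
(1+o(1))\,\frac{\ln(1/\epsilon)}{2\sqrt p},
\]
uniformly over the mask distributions.
\end{corollary}

\pf By part (a), $\lceil\ln(2/\epsilon)/(2\sqrt p)\rceil$ images suffice. Conversely, $\artanh\sqrt{p/(p_0+p)}=(1+o(1))\sqrt p$, so part (c) requires
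\[
2(1+\gamma+o(1))B\sqrt p+\ln(1+B\sqrt p)\ge\ln(1/\epsilon)-\ln(c/K_\gamma).
\]
This holds for every fixed $\gamma\in(0,1/2)$. \done

The loss in part (a) uses only a lower bound on the frequencies, while part (c) allows the loss to know all of $\DY$. In this setting, further knowledge of the label distribution does not change the leading term of the batch size.

\section{Conclusion}

We have shown that the dataset-level mIoU can be the exact target of mini-batch training. Two independent images suffice, provided that the margins, or one scalar per class, are free to adapt. Pre-computing the margins of a one-image loss leaves a constant regret. On general model classes, learning its parameters also leaves a constant regret, and a pre-computed loss needs a batch of order $p^{-1/2}\ln(1/\epsilon)$. The lower bounds are worst-case statements about expected losses, and we have not evaluated the new losses experimentally. The exact constant in Theorem~\ref{thm:pixel} for $c\ge2$ remains open.

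\end{document}
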